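# From Narrow Attention to Scarce Information: Tight Sample Complexity of One-Layer Transformers with and without Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Zhang, Lin and Zhang showed that a transformer needs $2^{\Omega(k)}$ examples to learn a $k$-sparse parity of $n$ bits without chain-of-thought (CoT), provided that it has $o(nk)$ bits of memory and makes a constant number of passes. We show that for their one-layer architecture the obstacle is not memory. With frozen embeddings of dimension $d$, $H$ heads, logarithmic precision and $q$ epochs, the sample complexity is
$$\big(\tilde\Theta(n/qHd)\big)^k .$$
The lower bound holds for every width, initialization and gradient-based optimizer, with unlimited memory and no added noise. We also determine the value of a partial CoT. With $L$ running sums in random order, the sample complexity is $(\tilde\Theta(n/qHLd))^{k/L}$. In ascending order it is $(\tilde\Theta(n/qHL^2d))^{k/L}$, up to factors polynomial in $k$, and no other order or spacing does better. For an arbitrary chain on a constant number of secret bits, the exponent is the leap of the chain. The matching upper bounds use a purpose-built optimizer on the original architecture.

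## 1 Introduction

Intermediate reasoning steps make many tasks easier for language models [2], and parity is a standard test case for explaining why [3, 4]. Wen et al. [1] study a transformer with frozen random embeddings whose dimension is much smaller than the input length. One layer can represent a $k$-sparse parity, and for $k=n/\mathrm{polylog}\,n$ it learns the parity from $\tilde O(n)$ examples with CoT. Without CoT it needs $2^{\Omega(k)}$ examples, provided that it has $o(nk/\log n)$ parameters and is trained for a constant number of passes.

These provisos come from the proof, which treats training as a memory-bounded streaming algorithm [5]. No such argument applies to a model that can store $O(k\log n)$ examples, since that many examples determine the secret. Nor can there be a lower bound for all large networks, because stochastic gradient descent (SGD) on a suitably designed network learns parities [8]. This leaves open whether a wide transformer, or a better optimizer, can do without CoT.

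In this paper we measure how much information enters the optimizer, instead of how much it can keep. However large the feed-forward block is, backpropagation through one attention head passes on only $2d$ numbers about the prompt for each supervised token. This count determines the sample complexity. Our contributions are the following.

1. **Without CoT**, every gradient-based learner needs $(\tilde\Omega(n/qHd))^k$ examples (Theorem 1). For one layer, this removes the limit on width and memory in [1], allows up to $\tilde\Theta(n/Hd)$ epochs, and identifies the base of the exponential.
2. **With $L$ steps of CoT**, we prove a lower bound for every order and spacing of the steps, even if a teacher who knows the secret chooses them (Theorem 2).
3. **These bounds are tight** up to logarithmic factors in the base and polynomial factors in $k$ (Theorem 3). Evenly spaced steps in ascending order are optimal in this sense.
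4. **Beyond parity**, we find the exponent for every chain on a constant number of secret bits (Theorem 4). This includes tokens that depend on several earlier ones, a direction raised in [1].

Some restriction on the architecture is necessary. With a second layer, one epoch over $O(k\log n)$ examples suffices (Proposition 5).

## 2 Motivating Example: Trading Epochs for Reasoning Steps

Take $k=\sqrt n$, one head, logarithmic precision, and the dimension $d=\Theta(k\log n)$ used in [1] to represent the parity. At width $n$ the model has more than $nk$ parameters, so the memory bound says nothing. Our results give the following sample complexities, for fixed $a$ and $\lambda$ and for $L$ dividing $k$.

| Supervision | Epochs | Sample complexity |
|---|---|---|
| Answer only | $n^a$, $0\le a<1/2$ | $n^{(1/2-a+o(1))k}$ |
| Answer only | $\sqrt n$ | $O(k\log n)$ |
| $L=n^\lambda$ steps, random order, $\lambda<1/2$ | $1$ | $n^{(1/2-\lambda+o(1))k/L}$ |
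| $L=n^\lambda$ steps, best order, $\lambda<1/4$ | $1$ | $n^{(1/2-2\lambda+o(1))k/L}$ |
| $L=n^\lambda$ steps, ascending order, $\lambda>1/4$ | $1$ | $O(k\log n)$ |

With answers only and one epoch, the model needs $\binom nk^{1-o(1)}$ examples, nearly one for each possible secret. To reach polynomial sample complexity, a randomly ordered chain needs $k^{1-o(1)}$ steps. A sorted chain needs only $k^{1/2+o(1)}$.

## 3 Theoretical Analysis

### 3.1 Notations and Definitions

We write bits as $\pm1$ and set $\chi_U(x)=\prod_{j\in U}x_j$. Throughout, $n$ is large and $1\le k\le n/2$. The letters $c,C$, with or without subscripts, denote absolute constants, and tildes hide powers of $\log n$.

**Definition 1 (Parity with a chain of length $L$).** A *chain* for a secret $k$-set $S\subseteq[n]$ is an ordered partition $B=(B_1,\dots,B_L)$ of $S$ into nonempty blocks. An example is the sequence
$$x_1,\dots,x_n,\ t_0,t_1,\dots,t_L,\qquad t_0=1,\quad t_\ell=t_{\ell-1}\chi_{B_\ell}(x),$$
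where $x$ is uniform in $\{\pm1\}^n$. All examples use the same chain.

The answer is $t_L=\chi_S(x)$. The cases $L=1$ and $L=k$ are the problems without and with CoT in [1]. When $L$ divides $k$, we can list $S$ and cut the list into blocks of size $s=k/L$. A uniformly random listing gives the *random order*, and the sorted listing gives the *ascending order*.

**Definition 2 (One-layer transformer).** Fix frozen embeddings $e_{j,\pm}\in\mathbb R^d$, and let $X_j=e_{j,\sigma}$ when position $j$ holds $\sigma$. At position $n+\ell$, head $h\in[H]$ computes
$$z_{h,\ell}=\sum_{j\le n+\ell}\alpha_{h,\ell,j}X_j,\qquad \alpha_{h,\ell,\cdot}=\mathrm{softmax}_j\big(X_j^\top A_hX_{n+\ell}\big).$$
The prediction for $t_\ell$ is $\Phi_W(X_{n+\ell},z_{1,\ell},\dots,z_{H,\ell})$, where $\Phi_W$ is a network of any width and depth. The loss $\mathcal L$ is a function of these $L$ predictions and of $t_1,\dots,t_L$. The trainable weights are $W$ and $A_1,\dots,A_H$.

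Value matrices and residual connections can be included in $\Phi_W$. The model of [1] has $H=1$ and uses what we call the *ReLU block*. This is one layer of $2m$ ReLU neurons without biases, with output weights $1/2m$ on the first half and $-1/2m$ on the second. Its loss is the sum of the hinge losses $\max\{0,1-t_\ell\Phi_W\}$.

Let $v_{h,\ell}=\partial\mathcal L/\partial z_{h,\ell}$. The chain rule gives
$$\nabla_{A_h}\mathcal L=\sum_{\ell=1}^L g_{h,\ell}X_{n+\ell}^\top,\qquad g_{h,\ell}=\sum_j\alpha_{h,\ell,j}\langle v_{h,\ell},X_j-z_{h,\ell}\rangle X_j. \tag{1}$$
The vector $X_{n+\ell}$ is determined by $t_{\ell-1}$. So for given weights and chain tokens, the whole gradient is a function of the $2HL$ vectors $z_{h,\ell},g_{h,\ell}\in\mathbb R^d$.

**Assumption 1 (Precision).** Each coordinate of $z_{h,\ell}$ and $g_{h,\ell}$ is stored in $p$ bits, in any format, and the gradient is computed from the stored values.

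One could instead compute the exact gradient and round each entry to $p$ bits. For the ReLU block with $\nu$ parameters, all our lower bounds then hold with $p$ replaced by $O(p+\log(L\nu))$; see Appendix A.1.

**Definition 3 (Gradient learner).** A *$q$-epoch gradient learner* is given the chain tokens of $N$ independent examples. It repeatedly chooses an example and a setting of the weights, and receives the gradient on that example. It may choose each example at most $q$ times. Finally it outputs any predictor $f:\{\pm1\}^n\to\{\pm1\}$ of the answer. Its choices may be adaptive and randomized, and its memory and running time are unlimited.

This includes $q$ epochs of mini-batch SGD or Adam, with any batch size, any schedule, and any initialization independent of the secret. The predictor may generate a chain of its own. We call
$$b=2qHLdp+k+L$$
the *bandwidth*. The learner has *advantage $\gamma$* if $\Pr_x[f(x)=\chi_S(x)]\ge(1+\gamma)/2$.

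### 3.2 Exponential Sample Complexity at Every Width

**Theorem 1 (Hard to learn at any width).** Let $L=1$ and let $S$ be uniform. Under Assumption 1, every $q$-epoch gradient learner attains advantage $\gamma$ with probability at most
$$(32N+2\gamma^{-2})\,(4b/n)^k .$$

Consider the regime of [1], where $n/\log^5n\le k\le n/\log^4n$, $d=\Theta(k\log n)$, $H=1$ and $p=\Theta(\log n)$. For $q\le\log n$, Theorem 1 gives $N=2^{\Omega(k\log\log n)}$ at every width. Theorem 3 shows that $2^{\Theta(k\log\log n)}$ is the truth.

### 3.3 Sample Complexity with a Partial CoT

A *chain rule* assigns a chain of length $L$ to every $k$-set $S$. The block sizes may depend on $S$. The rule may depend on the embeddings, and the learner may know it.

**Theorem 2 (Hard to learn from a short chain).** Let $S$ be uniform. Under Assumption 1, the probability that a $q$-epoch gradient learner attains advantage $\gamma$ is at most

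- **(a)** $(32N+2\gamma^{-2})\,(8b/n)^{k/L}$ for the random order;
- **(b)** $(32L^2N+2\gamma^{-2})\,(16Lb/n)^{k/L}+2^{-k}$ for every chain rule.

The upper bounds use the architecture of [1], allowing several heads.

**Assumption 2 (Setting for the upper bounds).** The embeddings are independent and uniform in $\{\pm d^{-1/2}\}^d$, with $C_0k\log n\le d\le n$ and $H\le n$. The network $\Phi_W$ is the ReLU block with $m=\max\{k,L\}+2$. Arithmetic is fixed-point with $p=\lceil C_0\log n\rceil$ bits, for a large constant $C_0$.

**Theorem 3 (Matching learners).** Suppose Assumption 2 holds and $s=k/L$ is an integer. With probability $1-O(1/n)$, a $q$-epoch gradient learner can find weights that predict every chain token on every input, using

- **(a)** $N=O(s\log n)\cdot\max\Big\{1,\dfrac{Cn\log n}{qHLd}\Big\}^{s}$ examples, for every chain with equal blocks;
- **(b)** $N=O(k\log n)\cdot\max\Big\{1,\dfrac{Cn\log^2 n}{qHL^2d}\Big\}^{s}$ examples, for uniform $S$ in ascending order.

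When the base is $n^{\Omega(1)}$, these theorems determine $\log N$ up to a factor $1+o(1)$. For the best order this also requires $s\to\infty$. The learners of Theorem 3 are not SGD, and they search over candidate blocks. Their role is to show that the lower bounds cannot be substantially improved for gradient learners.

Without CoT there is a threshold in the number of epochs. If $q\le cn/(Hd\log n)$, then $\Omega(2^k)$ examples are needed. If $q\ge Cn\log n/(Hd)$, then $O(k\log n)$ suffice. With a full chain in random order, the sample complexity is $\tilde\Theta(1+n/(qHkd))$. So a nearly linear number of examples is necessary even with CoT when $qHkd$ is polylogarithmic.

*Proof Sketch.* The argument has four steps. Complete proofs are in Appendix A.

**Step 1. Training as communication.** By (1), a training run extracts at most $b$ bits from each example. A cut-and-paste inequality reduces the analysis of an adaptive run to that of a single $b$-bit message.

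**Step 2. What one message reveals.** The squared correlations of such a message with all parities of size $r$ sum to at most $(4b/r)^r$. Dividing by $\binom nr$ gives Theorems 1 and 2(a).

**Step 3. Handling the teacher.** A chain rule can correlate the blocks, so that some blocks reveal others. We split the secrets into classes in which some blocks are fixed and every collection of the remaining blocks is unpredictable. The $L$ blocks must together identify one of $\binom nk$ secrets. So for almost every secret, at least one block remains free.

**Step 4. Using the whole bandwidth.** One head can attend uniformly to any chosen $\Theta(d/\log n)$ positions, and its output then determines their bits. The learner reads a random set of positions in each example and discards inconsistent blocks. Sorting confines each block to about $n/L$ positions, which gains the second factor of $L$.

### 3.4 General Chains and Deeper Models

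Fix $G:\{\pm1\}^k\to\{\pm1\}^L$ whose last coordinate, the answer, depends on all $k$ inputs. The secret is now a uniformly random injection $\iota:[k]\to[n]$, and the chain tokens are $G(x_{\iota(1)},\dots,x_{\iota(k)})$.

Call $U\subseteq[k]$ *visible* if $\mathbb E_\xi[\chi_U(\xi)\mathbf 1\{G(\xi)=t\}]\ne0$ for some $t$, where $\xi$ is uniform. Every coordinate lies in a visible set, because the answer depends on it. Following [18], with the whole chain as the label, define
$$\mathrm{leap}(G)=\max_{R\subsetneq[k]}\ \min\{|U\setminus R|:\ U\text{ visible},\ U\not\subseteq R\}.$$

**Theorem 4 (The exponent is the leap).** Let $s=\mathrm{leap}(G)$. Under Assumption 1, a $q$-epoch gradient learner predicts the answer with error below $2^{-k-1}$ with probability at most
$$8\cdot4^kN(8b/n)^s+4/n.$$
Under Assumption 2, some such learner finds the answer function exactly, with probability $1-O(1/n)$, from $O_G(\log n)\cdot\max\{1,n\log n/(qHd)\}^s$ examples.

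Suppose each token is a function of the earlier chain tokens and at most $r$ input bits. Then $\mathrm{leap}(G)\le r$. Indeed, given $R$, take the first token that is not a function of $\xi_R$. It depends on at most $r$ further bits, so it has a nonzero Fourier coefficient at a set $U$ with $1\le|U\setminus R|\le r$, and this set is visible.

Sparse dependence in the sense of [1] is therefore sufficient for a small exponent. It is not necessary, since majority has leap one with no chain at all.

**Proposition 5 (A second layer removes the obstacle).** Take the embeddings and precision of Assumption 2, and stack two attention and ReLU blocks. Let the first have output dimension $d$, at least $2n+1$ neurons, and output weights chosen by the learner. Then a one-epoch gradient learner identifies $S$ from $O(k\log n)$ examples without CoT, with probability $1-O(1/n)$.

## 4 Additional Related Work

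**Parity Learning.** Memory–sample lower bounds cover sparse parities [6] and a constant number of passes [5]. Zhang [7] recently showed that dense parity takes $\Theta(n+n^2/q)$ bits of memory with $q$ passes. All these results restrict memory. Barzilai and Shamir [9] prove lower bounds for one-pass SGD on multi-index models without added noise, under conditions on the initialization, step size and gradients. For multilayer perceptrons, width can improve sample efficiency [19]. Benefits of repeating a small dataset are reported in [1, 20]. Our epoch threshold resembles this effect, but the experiments of [1] use trained position embeddings and lie outside our model.

**Transformers and CoT.** The closest precedent for our viewpoint is Vural, Bietti, Soltanolkotabi and Wu [10]. For a recall task with random embeddings, they prove a lower bound for methods that see noisy attention outputs *at initialization*, and they ask for a stronger bound for gradient-based training. Our bounds concern a different task and cover the entire adaptive trajectory. Sanford, Hsu and Telgarsky [16] use communication complexity to limit what attention can represent. They also use restricted isometries to attend to arbitrary small sets, an idea we borrow. Li et al. [21] study how skipping reasoning steps weakens the learning signal. Choosing weights so that a gradient exposes its input is a known attack in federated learning [22].

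**Learning with Limited Communication.** Steinhardt, Valiant and Wager [11] reduce learning with $b$ bits per example to statistical queries. Their reduction loses a factor exponential in $b$, so it gives nothing when $b\gg k\log n$, as in the regime of [1]. Dudeja and Hsu [12] obtain tradeoffs for tensor problems and noisy parity from communication bounds.

Our Steps 1 and 2 use standard tools: Jayram's Hellinger inequality, applied to estimation by Braverman et al. [13], and hypercontractivity as in [14]. Step 3 uses a weighted form of the density-restoring partition of [15]. To our knowledge, the reduction from transformer training, the bound for all chain rules, and the resulting tight tradeoffs are new.

## 5 Conclusion and Future Works

For a one-layer transformer with frozen embeddings, epochs, heads and embedding dimension enter the sample complexity through their product, and additional width or optimizer memory cannot compensate. CoT helps in three ways. It divides the exponent by $L$, it multiplies the bandwidth by $L$, and a good order shrinks the region to be searched by a further factor of $L$.

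We have not shown that plain SGD attains these rates, and our upper bounds match only at logarithmic precision. The argument also fails for a trainable table of position embeddings, whose gradient reveals the input. A lower bound for SGD on such models, or on wide and deep ones, must use more about the optimizer than Definition 3 does.

## A Omitted Proofs

### A.1 Training as Communication

A *$b$-bit protocol* is a finite binary decision tree. Each internal node evaluates an arbitrary Boolean function of one example. Each path from the root queries each example at most $b$ times. Each leaf is labelled with a predictor.

**Lemma 1.** Once the embeddings and all random coins are fixed, a $q$-epoch gradient learner is a $b$-bit protocol.

*Proof.* First query the $L$ chain tokens of every example. At each step, the earlier answers determine the chosen example and weights. The stored vectors $z_{h,\ell},g_{h,\ell}$ are then functions of that example alone. Query their $2HLdp$ bits, which determine the gradient. Each example is queried at most $L+2qHLdp\le b$ times. ∎

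It therefore suffices to prove the lower bounds for protocols.

**Rounding the exact gradient.** Consider the ReLU block with $\nu$ parameters, and suppose each entry of the exact gradient is rounded monotonically to one of $2^p$ values. For fixed weights and chain tokens, the result is a function of $(z,g)\in\mathbb R^{2HLd}$.

The ReLU activations are given by $2mL$ halfspace tests on $(z,g)$. Given these, the hinge activations are given by $L$ halfspace tests. Given both, every gradient entry is affine in $(z,g)$, so at most $\nu2^p$ further tests determine the rounded gradient.

Any $M$ halfspaces in $\mathbb R^r$ produce at most $\sum_{i\le r}\binom Mi\le(M+1)^r$ membership patterns. So the rounded gradient takes at most
$$\big((2mL+1)(L+1)(\nu2^p+1)\big)^{2HLd}$$
values. Lemma 1 thus holds with $p$ replaced by $O(p+\log(L\nu))$.

We now reduce a protocol to a single message. For laws $P,Q$ on a finite set, let $D(P,Q)=\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$. This is jointly convex and at most $2$. Write $F(P)$ for the law of a map $F$ under $P$. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$, whenever $P\ll Q$ we have
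$$D(F(P),F(Q))\le\Big\|\mathbb E_Q\Big[\frac{dP}{dQ}-1\ \Big|\ F\Big]\Big\|_{L^2(Q)}^2. \tag{2}$$
Conditioning on more variables can only increase the right side.

**Lemma 2 (From one example to many).** Let $\theta$ be random, let $P_\theta$ and $Q$ be laws of one example, and let $\mathcal E_\theta$ be a set of predictors. Suppose that:

1. $\mathbb E_\theta D(F(P_\theta),F(Q))\le\varepsilon$ for every map $F$ with at most $2^b$ values;
2. $\Pr_\theta[f\in\mathcal E_\theta]\le\delta$ for every fixed $f$.

Then a $b$-bit protocol run on $N$ examples from $P_\theta$ outputs a member of $\mathcal E_\theta$ with probability at most $8N\varepsilon+2\delta$.

*Proof.* The first part is Jayram's argument [13]. Add unqueried examples so that their number is a power of two, and fix $\theta$. For a set $U$ of indices, draw the examples in $U$ from $P_\theta$ and the others from $Q$. Let $\omega_U$ be the unit vector of square roots of the leaf probabilities, and set $\Delta(U)=\|\omega_U-\omega_\emptyset\|^2$.

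The datasets that reach a given leaf form a product set. So for disjoint $U,V$ we have $\omega_U\omega_V=\omega_\emptyset\omega_{U\cup V}$ coordinatewise, and hence
$$\Delta(U\cup V)=\|\omega_U-\omega_V\|^2.$$
For a partition into an even number $M$ of parts $U_1,\dots,U_M$, it follows that
$$\sum_{i<j}\Delta(U_i\cup U_j)=M\sum_i\Delta(U_i)-\Big\|\sum_i(\omega_{U_i}-\omega_\emptyset)\Big\|^2\le M\sum_i\Delta(U_i).$$
A random perfect matching contains each pair with probability $1/(M-1)$. So we can merge the parts in pairs while multiplying the sum of $\Delta$ by at most $M/(M-1)$.

Start from singletons and repeat. Since $\prod_{j\ge1}(1-2^{-j})\ge\frac12(1-\sum_{j\ge2}2^{-j})=\frac14$, we obtain
$$\Delta(\text{all})\le4\sum_{i=1}^N\Delta(\{i\}).$$
The unqueried examples contribute zero.

Condition on all examples other than the $i$th, drawn from $Q$. The leaf becomes a function of example $i$ with at most $2^b$ values, and the law of this function does not depend on $\theta$. Joint convexity gives $\mathbb E_\theta\Delta(\{i\})\le\varepsilon$, so $\mathbb E_\theta\Delta(\text{all})\le4N\varepsilon$.

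Finally, apply the triangle inequality to $\omega_{\text{all}}$ and $\omega_\emptyset$ restricted to the leaves whose output is in $\mathcal E_\theta$. This gives
$$P_\theta^N(f\in\mathcal E_\theta)\le2Q^N(f\in\mathcal E_\theta)+2\Delta(\text{all}).$$
Under $Q^N$ the output is independent of $\theta$. Averaging over $\theta$ proves the lemma. ∎

**Lemma 3 (One message).** Let $x$ be uniform on a Boolean cube, let $F(x)$ take at most $2^b$ values, and let $1\le r\le b$. Then
$$\sum_{|U|=r}\big\|\mathbb E[\chi_U\mid F]\big\|_2^2\le(4b/r)^r .$$

*Proof.* We use the hypercontractive inequality $\|g\|_{2\kappa}\le(2\kappa-1)^{r/2}\|g\|_2$, valid for polynomials of degree at most $r$ and real $\kappa\ge1$ [23, Theorem 9.21].

For a value $a$ of $F$, let $\mu_a(U)=\mathbb E[\chi_U\mid F=a]$ and $w_a=\sum_{|U|=r}\mu_a(U)^2$. If $w_a>0$, set $g_a=w_a^{-1/2}\sum_{|U|=r}\mu_a(U)\chi_U$, and otherwise set $g_a=0$. Then $\|g_a\|_2\le1$ and
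$$w_a=\mathbb E[g_a\mid F=a]^2\le\mathbb E[g_a^2\mid F=a].$$
The sum in the lemma equals $\mathbb E\,w_F$, and
$$\mathbb E\,w_F\le\mathbb E\max_ag_a^2\le\Big(\sum_a\mathbb E|g_a|^{2\kappa}\Big)^{1/\kappa}\le2^{b/\kappa}(2\kappa)^r.$$
Take $\kappa=b/r$. ∎

### A.2 Lower Bounds for Parity

Consider a random chain $B$ with fixed block sizes $s_1,\dots,s_L$. For $\rho>0$, put
$$\vartheta_\ell=\rho\,(s_\ell/4b)^{s_\ell}.$$
Say that $B$ is *$\rho$-spread on* a nonempty set $J\subseteq[L]$ if the blocks outside $J$ are deterministic and
$$\Pr[B_\ell=\beta_\ell\text{ for all }\ell\in K]\le\prod_{\ell\in K}\vartheta_\ell$$
for all $K\subseteq J$ and all sets $\beta_\ell$.

**Lemma 4.** If $B$ is $\rho$-spread on $J$, then a $b$-bit protocol attains advantage $\gamma$ with probability at most $(32|J|^2N+2\gamma^{-2})\rho$.

*Proof.* We may assume $\rho\le1$. For nonempty $K\subseteq J$, let $B_K=\bigcup_{\ell\in K}B_\ell$ and $r=\sum_{\ell\in K}s_\ell$. Note that $r\le k\le b$. An $r$-set has
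$$\frac{r!}{\prod_{K}s_\ell!}\le \frac{r^r}{\prod_Ks_\ell^{s_\ell}}$$
ordered partitions with these sizes. Hence, for every $U$,
$$\Pr[B_K=U]\le\rho^{|K|}(r/4b)^r. \tag{3}$$

Describe an example by $(x,y)$, where $y_\ell=t_{\ell-1}t_\ell$, and let $P_B$ be its law. Define $Q$ by taking $x$ uniform, $y_\ell=\chi_{B_\ell}(x)$ for $\ell\notin J$, and $y_J$ uniform and independent of $x$. The law $Q$ does not depend on the random blocks, and
$$\frac{dP_B}{dQ}-1=\prod_{\ell\in J}\big(1+y_\ell\chi_{B_\ell}(x)\big)-1=\sum_{\emptyset\ne K\subseteq J}\chi_K(y)\chi_{B_K}(x).$$

Let $F$ have at most $2^b$ values. Under $Q$ and given $y_J$, the input $x$ is uniform and $F$ is a function of $x$. Lemma 3 and (3) therefore give
$$\mathbb E_B\big\|\mathbb E_Q[\chi_{B_K}(x)\mid F,y_J]\big\|_2^2\le\rho^{|K|}.$$
Apply (2), conditioning also on $y_J$, and use the triangle inequality in $L^2$ jointly over $B$ and the example:
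$$\mathbb E_BD(F(P_B),F(Q))\le\Big(\sum_{K\neq\emptyset}\rho^{|K|/2}\Big)^2=\big((1+\sqrt\rho)^{|J|}-1\big)^2.$$
If $|J|\sqrt\rho\le1$, this is at most $4|J|^2\rho$, because $e^u-1\le2u$ on $[0,1]$. Otherwise the same bound follows from $D\le2$. So the first hypothesis of Lemma 2 holds with $\varepsilon=4|J|^2\rho$.

By Parseval's identity, a fixed predictor has advantage $\gamma$ for at most $\gamma^{-2}$ sets. By (3) with $K=J$, each set is the secret with probability at most $\rho$. So the second hypothesis holds with $\delta=\rho\gamma^{-2}$. ∎

**Proof of Theorem 1.** Each $k$-set has probability $\binom nk^{-1}\le(k/n)^k$. So the chain is $\rho$-spread on $\{1\}$ with $\rho=(4b/n)^k$. Apply Lemma 4. ∎

**Proof of Theorem 2(a).** Condition on $B_1,\dots,B_{L-1}$. The last block is a uniform $s$-subset of at least $n/2$ remaining positions, so each value has probability at most $(2s/n)^s$. Apply Lemma 4 with $J=\{L\}$ and $\rho=(8b/n)^s$, and average. ∎

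**Proof of Theorem 2(b).** Set $\rho=(16Lb/n)^{k/L}$. The rule produces $\binom nk$ distinct, equally likely chains. Group them by their vector of block sizes. There are at most $2^k$ groups.

Within a group, let $\mathcal R$ be the set of chains not yet removed. While $|\mathcal R|>\prod_{\ell=1}^L\vartheta_\ell^{-1}$, do the following. Choose an inclusion-maximal $I\subseteq[L]$ for which some value of $(B_\ell)_{\ell\in I}$ occurs in at least a fraction $\prod_{\ell\in I}\vartheta_\ell$ of $\mathcal R$. Remove the chains with that value, and call them a class.

The empty set satisfies the condition, so $I$ exists. Also $I\ne[L]$, because a single chain makes up a fraction $1/|\mathcal R|<\prod_\ell\vartheta_\ell$.

A uniform chain in the class is $\rho$-spread on $J=[L]\setminus I$. Indeed, if a nonempty $K\subseteq J$ violated the definition, then $I\cup K$ would satisfy the condition, contradicting maximality. By Lemma 4, the success probability conditioned on any class is at most $(32L^2N+2\gamma^{-2})\rho$.

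It remains to count the chains left over. Convexity gives $\sum_\ell s_\ell\log s_\ell\ge k\log(k/L)$. So each group leaves at most
$$\prod_\ell\vartheta_\ell^{-1}=\rho^{-L}\prod_\ell\Big(\frac{4b}{s_\ell}\Big)^{s_\ell}\le\Big(\frac n{16Lb}\Big)^k\Big(\frac{4bL}k\Big)^k=\Big(\frac n{4k}\Big)^k$$
chains. Their total probability is at most $2^k(n/4k)^k/\binom nk\le2^{-k}$. ∎

### A.3 Reading the Input through Gradients

In this section Assumption 2 holds. Let $E$ be the matrix whose columns are the embeddings $e_\tau$, for $\tau\in[n+L]\times\{\pm\}$. It has at most $4n$ columns.

We use the restricted isometry property of random sign matrices [17, Theorem 5.2]. For $w=\lfloor c_0d/\log n\rfloor$, with probability at least $1-2e^{-cd}$,
$$\tfrac23\|v\|_2\le\|Ev\|_2\le\tfrac43\|v\|_2\quad\text{for all $v$ with at most $34w$ nonzero entries.} \tag{4}$$
For large $C_0$ and $n$, the failure probability is at most $1/n$ and $4\max\{k,L\}\le w\le n$. We assume (4) from now on. The next lemma is a dual certificate of the kind introduced in [24].

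**Lemma 5 (Interpolation).** Let $T$ be a set of at most $2w$ columns and let $a\in[-1,1]^T$. There is a vector $u$ with $\|u\|_2\le3\sqrt w$ such that $\langle u,e_\tau\rangle=a_\tau$ on $T$ and $|\langle u,e_\tau\rangle|\le\frac12$ outside $T$.

*Proof.* Put $\kappa=2w$ and take any $v$. Split $T^c$ into groups $T_1,T_2,\dots$ of size $16\kappa$, the last possibly smaller, in decreasing order of $|v_\tau|$. Each entry of a group is at most the average magnitude in the previous group, so
$$\sum_{i\ge2}\|v_{T_i}\|_2\le\|v_{T^c}\|_1/(4\sqrt\kappa).$$
By (4),
$$\tfrac23\|v_T\|_2\le\|Ev_{T\cup T_1}\|_2\le\|Ev\|_2+\|v_{T^c}\|_1/(3\sqrt\kappa).$$
Extend $a$ by zero. Then
$$\langle a,v\rangle\le\sqrt\kappa\|v_T\|_2\le3\sqrt w\,\|Ev\|_2+\tfrac12\|v_{T^c}\|_1.$$
The right side is the support function of the compact convex set
$$\{E^\top u+\zeta:\ \|u\|_2\le3\sqrt w,\ \zeta_T=0,\ \|\zeta\|_\infty\le\tfrac12\}.$$
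Since $v$ was arbitrary, $a$ belongs to this set. ∎

By Lemma 5, choose $\varphi_1,\dots,\varphi_L$ with $\langle\varphi_\ell,e_{n+\ell',\pm}\rangle=\mathbf 1\{\ell=\ell'\}$ for all $\ell'\in[L]$. Let $\varphi=\sum_\ell\varphi_\ell$.

**Lemma 6 (Reading).** With $q$ gradient evaluations on an example, a learner can determine any $\min\{n,qHLw\}$ input bits of its choice.

*Proof.* It suffices to read, in one evaluation, any nonempty sets $V_{h,\ell}\subseteq[n]$ of size at most $w$, one for each head and step.

Let $u_{h,\ell}$ be given by Lemma 5, with value $1$ on both columns of every position in $V_{h,\ell}$. Set
$$A_h=20\ln n\sum_\ell u_{h,\ell}\varphi_\ell^\top .$$
At position $n+\ell$, the scores equal $20\ln n$ on $V_{h,\ell}$ and are at most $10\ln n$ elsewhere. The attention outside $V_{h,\ell}$ therefore totals at most $2n^{-9}$, and
$$\Big\|z_{h,\ell}-\frac1{|V_{h,\ell}|}\sum_{j\in V_{h,\ell}}e_{j,x_j}\Big\|_2\le4n^{-9}. \tag{5}$$
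By (4), different assignments to $V_{h,\ell}$ give averages at distance at least $1/(2n)$. So $z_{h,\ell}$ determines these bits.

To obtain $z_{h,\ell}$ from the gradient, set all neuron weights on the attention outputs to zero. On the current embedding, give neuron $\ell\le L$ the weight $\varphi_\ell-\varphi/2$, and give every other neuron the weight $-\varphi/2$.

At position $n+\ell$, only neuron $\ell$ is active. The output is $1/(4m)$, so the hinge loss is in its linear range. The gradient with respect to neuron $\ell$ is
$$-\frac{t_\ell}{2m}\,(X_{n+\ell},z_{1,\ell},\dots,z_{H,\ell}).$$
All weights and exponentiated scores are polynomially bounded, and all the margins above are at least inverse polynomial. Hence $C_0\log n$ bits of precision suffice. ∎

**Proof of Theorem 3.** The learner keeps a list of candidate $s$-sets for each block. In each example it reads a random set of positions, chosen independently of everything else. If it has read all of a candidate $U$ for block $\ell$ and $\chi_U(x)\ne t_{\ell-1}t_\ell$, it deletes that candidate.

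The true block is never deleted. If every candidate is fully read with probability at least $\pi$, then each false candidate is deleted with probability at least $\pi/2$ per example. After
$$N=\lceil(2/\pi)\ln(Ln^{s+1})\rceil=O(\pi^{-1}s\log n)$$
examples, all false candidates are gone, except with probability $1/n$.

To bound $\pi$, note that for $2s\le r\le M$, a uniform $r$-subset of an $M$-set contains a given $s$-subset with probability
$$\prod_{i<s}\frac{r-i}{M-i}\ge\Big(\frac r{2M}\Big)^s. \tag{6}$$

*Part (a).* All $s$-sets are candidates. Read a uniform subset of $[n]$ of size $\min\{n,qHLw\}$. By (6), we can take $\pi=\min\{1,qHLw/2n\}^s$.

*Part (b).* Let $\Lambda=\min\{n,\lceil16(n/L)\ln n\rceil\}$. The candidates are the $s$-sets contained in an interval of length $\Lambda$.

We check that the true blocks are candidates, which is trivial if $\Lambda=n$. Otherwise, the number of secret positions in an interval of length $\Lambda$ is hypergeometric with mean $\mu\ge16s\ln n$. By the Chernoff bound for sampling without replacement, it is at most $s$ with probability at most $e^{-\mu/8}\le n^{-2}$. So with probability at least $1-1/n$, every such interval contains more than $s$ secret positions. Then every ascending block fits in an interval of length $\Lambda$.

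Take the intervals of length $\Lambda'=\min\{n,2\Lambda\}$ that start at $1,\Lambda+1,2\Lambda+1,\dots$, shifting them left if they extend past $n$. There are at most $\lceil n/\Lambda\rceil\le L$ of them, and each candidate lies in one. Choose one uniformly, and read a uniform subset of it of size $\min\{\Lambda',qHLw\}$. By (6), we can take
$$\pi=L^{-1}\min\{1,qHLw/4\Lambda\}^s .$$

*Setting the final weights.* Once the blocks are known, choose $A_1$ as in Lemma 6 with $V_{1,\ell}=B_\ell$. By Lemma 5, choose $u$ with $\langle u,e_{j,\sigma}\rangle=(1-\sigma)/2$ for all $j\in S\cup\{n+1,\dots,n+L\}$. By (5),
$$\eta=\langle u,X_{n+\ell}\rangle+s\langle u,z_{1,\ell}\rangle$$
is within $n^{-6}$ of the number of $-1$'s among $t_{\ell-1}$ and $(x_j)_{j\in B_\ell}$. The function
$$\psi(\eta)=\mathrm{ReLU}(1)-2\,\mathrm{ReLU}(\eta)+4\sum_{r=1}^s(-1)^{r+1}\mathrm{ReLU}(\eta-r)$$
is $2$-Lipschitz and equals $(-1)^\eta$ at $\eta=0,1,\dots,s+1$. So its sign is $t_\ell$.

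The ReLU block computes $\psi(\eta)/2m$ with $s+2\le m$ neurons. The constants come from $\langle\varphi,X_{n+\ell}\rangle=1$, and the magnitudes of the coefficients are absorbed into the weights. The margin is inverse polynomial, so rounding does not change the sign. ∎

### A.4 General Chains

**Proof of Theorem 4.** *Lower bound.* We may assume $8b\le n$. Choose $R$ attaining the maximum in the definition of the leap, and condition on $\iota|_R$. For $V\subseteq[k]\setminus R$, set
$$a_V(t,\xi_R)=\mathbb E\big[\mathbf 1\{G(\xi)=t\}\chi_V(\xi)\mid\xi_R\big].$$
Then $\mathbf 1\{G(\xi)=t\}=\sum_Va_V(t,\xi_R)\chi_V(\xi)$ and $|a_V|\le a_\emptyset$. By the choice of $R$, we have $a_V=0$ whenever $0<|V|<s$.

Define $Q$ by drawing $x$ uniformly and then drawing $t$ with probability $a_\emptyset(t,x_{\iota(R)})$. The true law $P_\iota$ satisfies
$$\frac{dP_\iota}{dQ}-1=\sum_{|V|\ge s}\frac{a_V}{a_\emptyset}(t,x_{\iota(R)})\,\chi_{\iota(V)}(x).$$
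Under $Q$ and given $(t,x_{\iota(R)})$, the other $n-|R|\ge n/2$ bits are uniform. Moreover, $\iota(V)$ is a uniform $|V|$-subset of their positions. So for every $F$ with at most $2^b$ values and every $V$ with $|V|\ge s$, Lemma 3 gives
$$\mathbb E_\iota\big\|\mathbb E_Q[\chi_{\iota(V)}\mid F,t,x_{\iota(R)}]\big\|_2^2\le(8b/n)^{|V|}\le(8b/n)^s.$$
There are at most $2^k$ terms in the sum. By (2) and the triangle inequality, Lemma 2 applies with $\varepsilon=4^k(8b/n)^s$.

Suppose $\iota$ and $\iota'$ have different images, and take $j$ in the first image but not the second. Flipping $x_j$ changes the first answer on at least a fraction $2^{1-k}$ of inputs and never changes the second. So the two answer functions are at distance at least $2^{-k}$.

A fixed predictor therefore has error below $2^{-k-1}$ for at most one image. That image has conditional probability at most $\binom{n-|R|}{k-|R|}^{-1}\le2/n$. Take $\delta=2/n$ in Lemma 2.

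*Upper bound.* Let $r=\min\{n,qHLw\}\ge4k$. Maintain a set $\hat R$ of known secret positions, initially empty. In each round, use fresh examples. In each example, read $\hat R$ together with a uniform set of $r-k$ positions, using Lemma 6. By (6), every set $V$ of size at most $s$ is read with probability at least $\pi=(r/4n)^s$.

Consider the expectations
$$\mathbb E\big[\mathbf 1\{\text{the chain equals }t\}\,\chi_{U\cup V}(x)\big],\qquad U\subseteq\hat R,\quad V\subseteq[n]\setminus\hat R,\quad1\le|V|\le s.$$
The positions read are independent of the example. So by the Chernoff and Hoeffding bounds, $O_G(\pi^{-1}\log n)$ examples estimate all these expectations to within $2^{-k-2}$, except with probability $n^{-2}$.

Each expectation is a multiple of $2^{-k}$, so we learn which are nonzero. A nonzero value implies that $V$ consists of secret positions. By the definition of the leap, some value is nonzero unless all secret positions are already known. Add such a $V$ to $\hat R$.

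After at most $k$ rounds, all secret positions are known. Reading them in $O_G(\log n)$ further examples reveals the whole truth table, except with probability $1/n$. ∎

### A.5 Two Layers

**Proof of Proposition 5.** Assume (4). For each $j\in[n]$, there is a vector $u_j\perp e_{j,+}$ with $\|u_j\|_2\le n$ and $|\langle u_j,e_\tau\rangle|\ge n^{-2}$ for every other column $\tau$.

To see this, take a standard Gaussian vector in $e_{j,+}^\perp$. By (4), each of these inner products has standard deviation at least $2/3$, so it is too small with probability $O(n^{-2})$. The norm bound fails with probability at most $d/n^2$. A union bound leaves positive probability.

Set both attention matrices to zero. Give the first block the $2n$ neurons $u_j\pm n^{-3}e_{j,+}$ and the neuron $e_{n+1,+}$, and set any others to zero. These neurons ignore the attention output and write to the first output coordinate with weight one. That coordinate is nonnegative and polynomially bounded at every position, and it is at least $1$ at position $n+1$.

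In the second block, use one nonzero neuron, with positive output weight. Let it read the first coordinate of the attention output with a small positive inverse-polynomial weight. This neuron is active, and the hinge loss is in its linear range. As a function of the first-block neurons $W_r$, the loss is locally
$$1-t_1\delta\sum_{i\le n+1}\sum_r\mathrm{ReLU}\langle W_r,X_i\rangle$$
for an inverse-polynomial $\delta>0$.

The two neurons for $j$ have the same activation status on every column except $e_{j,+}$. The difference of their gradients is therefore
$$-t_1\delta\,\mathbf 1\{x_j=+1\}\,e_{j,+}.$$
All margins are inverse polynomial, so one gradient at precision $C_0\log n$ reveals all of $x$. The deletion procedure from the proof of Theorem 3, with $\pi=1$, then identifies $S$ from $O(k\log n)$ examples. ∎
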